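# Coupled inner constraints make the logarithmic barrier optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single loop interior point method of Cipolla, Stein and Zemkoho for quadratic minmax problems uses a logarithmic barrier in which outer and inner constraints have opposite signs. Coupling between the two is normally the obstacle to a complexity bound. We ask whether it can be an advantage, and attach an inner player with no influence on the objective to a convex quadratic program with $d$ variables and $N$ inequalities. We first show that, on every polytope, suitable coupled constraints turn the log barrier into a self-concordant barrier with parameter arbitrarily close to the optimal value $d$. Without coupling, the parameter grows linearly with the number of facets in each fixed dimension. We then give an explicit reformulation of polynomial size, independent of the objective, whose central path is a single curve. The unmodified primal-dual Newton iteration follows this curve in $O(\sqrt d\,\log(2N/d)\log(1/\varepsilon))$ full steps.

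## 1. Introduction.

This paper is concerned with problems of the form
$$\min_{x\in X}\ \max_{y\in Y(x)} f(x,y),\tag{P}$$
where $f$ is a convex-concave quadratic function and
$$X=\{x: z_j(x)\ge0,\ j\in\mathcal O\},\qquad Y(x)=\{y: z_j(x,y)\ge 0,\ j\in\mathcal I\}.$$
The slacks $z_j$ are affine and may be repeated. The sets $X$ and $Y(x)$, $x\in X$, are nonempty and bounded. The problem is *coupled* if some inner slack depends on $x$. Taking the slacks as variables gives the standard form studied by Cipolla, Stein and Zemkoho [1].

Their method is based on the signed barrier
$$\mathcal B=-\sum_{j\in\mathcal O}\log z_j+\sum_{j\in\mathcal I}\log z_j .$$
The *central path* consists of the critical points $\omega=(x,y)$ of $f+\mu\mathcal B$, $\mu>0$, with multipliers $s_j=\mu/z_j(\omega)$. From a strictly feasible $\omega$ and $s>0$, the *full Newton step* with target $\mu$ solves the linear system
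$$\nabla f(\omega^+)=\sum_{j\in\mathcal O}s_j^+\nabla z_j-\sum_{j\in\mathcal I}s_j^+\nabla z_j,\qquad s_j^+z_j(\omega)+s_jz_j(\omega^+)-s_jz_j(\omega)=\mu .\tag{1.1}$$

For decoupled problems, [1] proves an iteration bound that is quadratic in the number of slacks. For coupled problems it proves local convergence. We ask the opposite question: can coupling make the method *faster*? To isolate the effect, we start from an ordinary problem
$$\min_{x\in\mathcal P} f(x),\qquad \mathcal P=\{x\in\mathbb R^d:\ \ell_i(x):=a_i^\top x-b_i\ge0,\ i=1,\dots,N\}.\tag{Q}$$
Here $f$ is a convex quadratic function, all $a_i\neq0$, and $\mathcal P$ is bounded with nonempty interior. In particular, $N>d$.

**Definition 1.1.** A *minmax reformulation* of (Q) is an instance of (P) with objective $f(x)$ whose outer feasible set, possibly involving additional outer variables, projects onto $\mathcal P$. It is *direct* if there are no additional outer variables. In that case its *reduced barrier* is $F(x)=\max_y\mathcal B(x,y)$.

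The inner player of a reformulation cannot change the value of any outer decision, but does change the central path. Recall that a convex $C^3$ function $F$ on $\operatorname{int}\mathcal P$ is a *$\nu$-self-concordant barrier* if it tends to infinity at the boundary and
$$|D^3F[h,h,h]|\le 2\,(D^2F[h,h])^{3/2},\qquad (DF[h])^2\le\nu\,D^2F[h,h].$$
Multiplying a barrier by a positive constant only rescales $\mu$.

**Example 1.2.** Let $d=1$ and $f(x)=x$. Impose $x\ge0$ once, and each of $1+x\ge0$ and $3-x\ge0$ exactly $k\ge4$ times. With no inner player, $x=k^{-1/2}$ is central for $1/\mu=-\mathcal B'(x)\ge 4k/15$, and $\mathcal B''(x)\le3k$. The step (1.1) with target $\mu/(1+\theta)$ decreases $x$ by
$$\frac{\theta}{(1+\theta)\mu\,\mathcal B''(x)}\ge\frac{\theta}{12(1+\theta)}.$$
Feasibility therefore forces $\theta=O(N^{-1/2})$ as $N\to\infty$. After the reformulation of Section 3, a value of order $1/\log N$ is admissible along the whole path.

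### 1.1. Related work.

Coupled problems are NP-hard in general [11]. For convex-concave problems on product sets, Nemirovski [6] developed a theory of self-concordance.

For (Q), the log barrier leads to iteration bounds of order $\sqrt N$ [7, 9]. Redundant constraints can make it perform almost this badly [2]. The universal barrier of Nesterov and Nemirovskii [7] has parameter $d$, as shown by Lee and Yue [5]. Güler [3] identified it with the logarithm of the characteristic function of a cone. No barrier has a smaller parameter if some vertex lies on exactly $d$ facets [7, Proposition 2.3.6]. Logarithms of the opposite sign are known to help on special sets. The standard example is $-\sum_{k=1}^n\log(x_0^2-x_k^2)+(n-1)\log x_0$ on the $\ell_\infty$ cone [3, 7]. We are not aware of such a result for general polytopes.

Lee and Sidford [4] obtained a computable barrier with parameter $O(d\log^5N)$, and a linear programming algorithm using $O(\sqrt d\log^{13}N)$ linear system solves per digit of accuracy. Song and Zhang [10] extend that barrier to semidefinite programs through inscribed ellipsoids. The algorithm of [4] alternates Newton steps with a separate computation and update of Lewis weights. We borrow three ideas from this line of work: a smoothed John ellipsoid, a regularization of size $d/N$, and a mixed norm for Newton steps.

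### 1.2. Main contributions.

We answer two questions.

- **(Q1)** How small can the parameter of the reduced barrier of a direct reformulation be?
- **(Q2)** Can the iteration (1.1) itself profit from coupling, in a reformulation of polynomial size?

Concerning (Q1), a decoupled direct reformulation of a polytope with $N$ facets has parameter at least $N/(6d^3)$ (Proposition 2.1). With coupling, $d+\varepsilon$ is attainable for every polytope and every $\varepsilon>0$ (Theorem 2.4). Thus finitely many logarithms of affine functions suffice to come arbitrarily close to the universal barrier, provided both signs are allowed.

Concerning (Q2), we construct a reformulation with $N^{O(1)}$ inequalities on which (1.1) halves $\mu$ every $O(\sqrt d\log(2N/d))$ steps (Theorem 3.7). The order $\sqrt d$, up to logarithms, is due to [4]. What is new is that the plain Newton iteration attains it on a fixed problem with unit barrier weights. There is no reweighting and no inner loop, because the weights appear as the strategy of the inner player.

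### 1.3. Organization of the paper.

Sections 2 and 3 treat (Q1) and (Q2), respectively, and can be read independently. Section 4 discusses the limits of the results.

## 2. Optimal reduced barriers.

### 2.1. The decoupled case.

**Proposition 2.1.** *Let $\mathcal P$ have $N$ facets. If a positive multiple of the reduced barrier of a decoupled direct reformulation is a $\nu$-self-concordant barrier, then $\nu\ge N/(6d^3)$.*

*Proof.* Up to an additive constant, the multiple is $F=-\sum_jw_j\log z_j$ with $w_j>0$. Let $w$ be the total weight of the slacks that vanish on a given facet. The barrier property gives $w>0$. At distance $r\to0$ from a relative interior point of the facet, the normal derivatives satisfy $F''\sim w/r^2$ and $|F'''|\sim2w/r^3$. Hence $w\ge1$.

By John's theorem, we may assume that $\mathcal P$ lies between the balls of radii $1$ and $d$ about $0$. Since $e^{-F/\nu}$ is concave and positive, $F(\pm h/2)\le F(0)+\nu\log2$ for $|h|=1$. Put $t_j=z_j(h)/z_j(0)-1$. Adding the two inequalities gives
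$$\tfrac14\sum_jw_jt_j^2\le-\sum_jw_j\log(1-t_j^2/4)\le2\nu\log2 .$$
If $z_j$ defines a facet, the mean of $t_j^2$ over the unit sphere is at least $d^{-3}$. Averaging proves the claim. ∎

### 2.2. Decomposing the universal barrier.

Let $C$ be a pointed polyhedral cone in a Euclidean space, with linear span $V_C$. Let $K_C\subset V_C$ be its dual cone. For $x$ with $\langle a,x\rangle>0$ on $C\setminus\{0\}$, put
$$\chi_C(x)=\int_Ce^{-\langle a,x\rangle}\,da,\qquad U_C=\log\chi_C,$$
where $da$ is Lebesgue measure on $V_C$ and $U_{\{0\}}=0$. These functions depend only on the projection of $x$ onto $V_C$.

Triangulate $C$ into simplicial cones with generating sets $T$, and let $\operatorname{vol}T$ be the volume of the parallelepiped spanned by $T$. Then
$$\chi_C(x)=\sum_T\frac{\operatorname{vol}T}{\prod_{a\in T}\langle a,x\rangle}.\tag{2.1}$$
Define functions $R_C$ recursively by
$$U_C=\sum_{M\text{ a face of }C}R_M,\tag{2.2}$$
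where the faces include $\{0\}$ and $C$.

**Lemma 2.2.** *The function $R_C$ extends continuously to $K_C\setminus\{0\}$.*

*Proof.* We show by induction on $\dim C$ that $R_C$ has a finite limit at each $p\in K_C\setminus\{0\}$. The face $M=C\cap p^\perp$ is proper, and
$$R_C=U_C-U_M-\sum_{M'\ne C,\ M'\not\subset M}R_{M'} .$$
For each face $M'$ in the sum, $p$ projects to a nonzero point of $K_{M'}$, so the induction hypothesis applies. It remains to show that $\chi_C/\chi_M$ has a finite positive limit at $p$. This is clear if $M=\{0\}$.

Otherwise, the triangulation of $C$ induces one of $M$, whose maximal generating sets we denote by $T_0$. As $x\to p$, the product $\langle a,x\rangle$ tends to zero for generators in $M$ and has a positive limit for all other generators. If $T\cap M$ is a proper subset of some $T_0$, the term of $T$ in (2.1) is therefore $o(\chi_M(x))$.

Now fix $T_0$, and let $\Pi$ be the orthogonal projection onto $V_M^\perp$. Near a relative interior point of $\operatorname{cone}T_0$, the cone $C$ coincides with $C+V_M$, and only cones with $T\supset T_0$ are present. The sets $\Pi(T\setminus T_0)$ thus triangulate $\Pi C$. Moreover,
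$$\operatorname{vol}T=\operatorname{vol}T_0\cdot\operatorname{vol}\Pi(T\setminus T_0),\qquad \langle a,p\rangle=\langle\Pi a,p\rangle .$$
So the terms with $T\supset T_0$ add up to the term of $T_0$ in $\chi_M$, multiplied by $\chi_{\Pi C}(p)+o(1)$. Summing over $T_0$ gives $\chi_C/\chi_M\to\chi_{\Pi C}(p)\in(0,\infty)$. ∎

For a function $g$ on the interior of $K_C$, define
$$\|g\|_C=\sup\big\{|D^kg(x)[h,\dots,h]|:\ 0\le k\le3,\ x\in\operatorname{int}K_C,\ x\pm h\in K_C\big\}.$$
Let $\mathcal L_C$ be the linear span of the functions $\log\langle a,\cdot\rangle$ with $a\in C\setminus\{0\}$.

**Lemma 2.3.** *For each $\varepsilon>0$ there is $G\in\mathcal L_C$ with $\|U_C-G\|_C\le\varepsilon$.*

*Proof.* For a face $M$ we have $\mathcal L_M\subset\mathcal L_C$, and projection maps $K_C$ into $K_M$. By (2.2), it suffices to approximate $R_C$ for every cone $C\neq\{0\}$.

Fix $a_0$ in the relative interior of $C$ and $x_0\in\operatorname{int}K_C$. The base $\Sigma=\{x\in K_C:\langle a_0,x\rangle=1\}$ is compact. Each $U_M$ is logarithmically homogeneous. Hence, for a suitable constant $c$, the function $\rho=R_C+c\log\langle a_0,\cdot\rangle$ is homogeneous of degree zero. Put
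$$\rho_t(x)=\rho(x+t\langle a_0,x\rangle x_0),\qquad t>0 .$$
By Lemma 2.2 and the compactness of $\Sigma$, we have $\rho_t\to\rho$ uniformly as $t\to0$.

If $x\pm h\in K_C$, the first four derivatives along $h$ of each term in (2.1) are bounded by a constant times that term. So the fourth derivatives of all $U_M$, and of $\rho$, are uniformly bounded along such directions. The same bound holds for $\rho_t$, since the linear map defining it sends $K_C$ into itself.

On each segment $x+\tau h$, $|\tau|\le\frac12$, the difference $\rho-\rho_t$ is thus uniformly small and has a uniformly bounded fourth derivative. The Landau–Kolmogorov interpolation inequality gives $\|\rho-\rho_t\|_C\to0$.

For fixed $t$, the function $\rho_t$ is smooth near $\Sigma$. It is therefore a $C^3(\Sigma)$-limit of polynomials, that is, of linear combinations of the functions $(\langle a,x\rangle/\langle a_0,x\rangle)^k$ with $a\in V_C$. Constants belong to $\mathcal L_C$. For $k\ge1$, such a power is a multiple of the $k$th derivative at $\tau=0$ of
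$$\log\langle a_0+\tau a,x\rangle-\log\langle a_0,x\rangle .$$
It is thus a $C^3(\Sigma)$-limit of difference quotients, which lie in $\mathcal L_C$. For functions homogeneous of degree zero, convergence in $C^3(\Sigma)$ implies convergence in $\|\cdot\|_C$, because the admissible directions at points of $\Sigma$ are bounded. ∎

### 2.3. The coupled case.

**Theorem 2.4.** *For every polytope $\mathcal P$ as in (Q) and every $\varepsilon>0$, there is a direct minmax reformulation whose reduced barrier is a positive multiple of a $(d+\varepsilon)$-self-concordant barrier for $\mathcal P$. Its inner feasible sets are boxes.*

*Proof.* Let $C\subset\mathbb R^{d+1}$ be the cone of affine functions that are nonnegative on $\mathcal P$. Slicing $C$ by the value at $x$ gives
$$U(x):=U_C(1,x)=\log\operatorname{vol}\big((\mathcal P-x)^\circ\big)+\log d!\,.$$
By [5], $U$ is a $d$-self-concordant barrier. In particular, $D^2U(x)[h,h]=1$ implies $x\pm h\in\mathcal P$ [7].

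Let $\varepsilon'>0$ be small. Lemma 2.3 provides a finite combination $G$ of logarithms of affine functions, all positive on $\operatorname{int}\mathcal P$, such that $G-U$ is bounded and, for all such $x$ and $h$,
$$|DG[h]|\le\sqrt d+\varepsilon',\qquad D^2G[h,h]\ge1-\varepsilon',\qquad |D^3G[h,h,h]|\le2+\varepsilon'.$$
Each logarithm has bounded derivatives along these directions. We may therefore make the coefficients rational, at the cost of doubling $\varepsilon'$. A sufficiently small change also preserves $G\to\infty$ at the boundary. Indeed, with $r=\operatorname{dist}(x,\partial\mathcal P)$, we have $U\ge-\log r-O(1)$, while each logarithm is $O(1+|\log r|)$.

For small $\varepsilon'$, a rational multiple $(1+O(\varepsilon'))G$ is thus a $(d+\varepsilon)$-self-concordant barrier. After clearing denominators, a positive multiple of it reads
$$-\sum_j\log g_j+\sum_k\log g_k',$$
with repetitions allowed. Append $\ell_1,\dots,\ell_N$ to both lists. Give the outer player two copies of each inequality $g_j(x)\ge0$, and give the inner player the inequalities $g_k'(x)\pm y_k\ge0$. Then $X=\mathcal P$, and $Y(x)$ is a nonempty box. The barrier is maximized at $y=0$, where it equals twice the displayed function. ∎

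**Remark 2.5.** Suppose that in this reformulation we start at $y=0$ and reset $s_j$ to $\mu/z_j(\omega)$ before each step. Then (1.1) keeps $y=0$ and is Newton's method for $f+\mu F$. The standard theory [7] gives $O(\sqrt d)$ steps per halving of $\mu$, independently of $N$.

The proof above does not bound the number of inequalities. The next section gives a reformulation of polynomial size, on which no reset is needed.

## 3. A fast single loop method.

We write $\lesssim$ for inequality up to an absolute constant, and $|\cdot|$ for the Euclidean norm. Exponents in $N^{O(1)}$ are absolute as well.

### 3.1. The reformulation.

For a sufficiently large absolute integer $c_0$, set
$$L=\lceil\log_2(N/d)\rceil,\quad \eta=2^{-L},\quad \gamma=(2N)^{-c_0},\quad W=\tfrac14\gamma^{-6},\quad W'=2dW+2\gamma^{-4}.$$
Thus $d/(2N)\le\eta\le\min\{d/N,\frac12\}$. Let $\Lambda=\{0,2^{-1},\dots,2^{-L}\}$, and put $m_0=\eta$ and $m_\lambda=\lambda/L$ for $\lambda\in\Lambda\setminus\{0\}$.

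The outer player chooses $x$ and a lower triangular $d\times d$ matrix $E$. The inner player chooses $y\in\mathbb R^N$. For $i\le N$, $k\le d$ and $\lambda\in\Lambda$, the slacks are as follows.

| Player | Slack $z_j$ | Signed weight $w_j$ |
|---|---|---|
| outer | $E_{kk}$ | $1$ |
| outer | $\ell_i(x)$ | $\eta+W'+\sum_\lambda m_\lambda$ |
| outer | $\ell_i(x)\pm\gamma(E^\top a_i)_k$ | $W$ |
| inner | $\ell_i(x)+\gamma^4y_i\pm\gamma(E^\top a_i)_k$ | $-W$ |
| inner | $\ell_i(x)-\gamma^4y_i$ | $-W'$ |
| inner | $y_i+\lambda\ell_i(x)$ | $-m_\lambda$ |

With $\kappa=L2^L$, each $\kappa|w_j|$ is an integer, and we list $z_j$ that many times. Call the resulting problem (R). Its outer feasible set is a polytope that projects onto $\mathcal P$, and its inner feasible set is the box $0\le y_i\le\gamma^{-4}\ell_i(x)$. Hence (R) is a minmax reformulation of (Q). It has $N^{O(1)}$ inequalities, of which $O(N(d+L))$ are distinct.

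Write $\omega=(x,E,y)$ and $B=\mathcal B/\kappa=-\sum_jw_j\log z_j$. In terms of
$$H_i=E^\top a_i/\ell_i(x),\qquad v_i=y_i/\ell_i(x),$$
the barrier is
$$\begin{aligned}B={}&-\log\det E-\eta\sum_i\log\ell_i\\&+\sum_i\Big[W\sum_k\log\frac{(1+\gamma^4v_i)^2-\gamma^2H_{ik}^2}{1-\gamma^2H_{ik}^2}+W'\log(1-\gamma^4v_i)+\sum_\lambda m_\lambda\log(v_i+\lambda)\Big].\end{aligned}\tag{3.1}$$
We compare it with the model function
$$\Phi=-\log\det E-\eta\sum_i\log\ell_i+\sum_i\big[\tfrac12v_i|H_i|^2-p(v_i)\big],\qquad p(v)=2v-\sum_\lambda m_\lambda\log(v+\lambda).$$
For complex scalars with $|v|,|H|\le10$, Taylor expansion gives
$$\log\frac{(1+\gamma^4v)^2-\gamma^2H^2}{1-\gamma^2H^2}+2\log(1-\gamma^4v)=2\gamma^6vH^2+O(\gamma^8)$$
and $2\gamma^{-4}\log(1-\gamma^4v)=-2v+O(\gamma^4)$. Therefore
$$B-\Phi\ \text{ is holomorphic and } O(Nd\gamma^2)\ \text{ on the polydisc }|v_i|,|H_{ik}|\le10.\tag{3.2}$$
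In the model, the outer player picks a large ellipsoid $\{x+E\xi:|\xi|\le1\}$. The inner player puts weight $v_i$ on the constraints that this ellipsoid approaches.

### 3.2. Existence and uniqueness of the central path.

At a strictly feasible $\omega$, we describe a displacement $\zeta$ by local coordinates $(\xi,\Delta,u)$, with $\Delta$ lower triangular:
$$\dot x=E\xi,\qquad \dot E=E\Delta,\qquad \dot y_i=y_i(u_i+h_i),\qquad\text{where } h_i=H_i^\top\xi .$$
Let $\zeta^\flat=(\xi,\Delta,-u)$. Let $\iota_i$ be the displacement with $u_i=1$ and all other coordinates zero. Put
$$K_i=\Delta^\top H_i,\qquad r_{i\lambda}=\frac{v_i}{v_i+\lambda},\qquad \pi_i=v_i^2p''(v_i)=\sum_\lambda m_\lambda r_{i\lambda}^2,$$
and define the norm
$$|\zeta|_\omega^2=|\xi|^2+\|\Delta\|_F^2+\sum_i\pi_iu_i^2 .$$
If $\eta/4\le v_i\le2$, some nonzero $\lambda\in\Lambda$ is within a factor $4$ of $v_i$. It follows that
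$$\max\Big\{\eta,\frac{v_i}{7L}\Big\}\le\pi_i\le\sum_\lambda m_\lambda r_{i\lambda}\le\eta+v_i\le5v_i .\tag{3.3}$$
We call $\omega$ *balanced* if $(E,y)$ is a critical point of $B(x,\cdot,\cdot)$.

**Lemma 3.1.** *For each $x\in\operatorname{int}\mathcal P$ there is exactly one balanced point $\omega$, and it depends smoothly on $x$. At this point, for all $\zeta$ and $i$:*

*(a) $\eta/4\le v_i\le2$, $\ |H_i|\le3$, and $\sum_iv_iH_iH_i^\top\preceq2I$;*

*(b) $D^2B[\zeta,\zeta^\flat]\ge|\zeta|_\omega^2/5$;*

*(c) $|D^2B[\zeta,\iota_i]+\pi_iu_i|\lesssim v_i|\zeta|_\omega$;*

*(d) $|DB[\zeta]|\lesssim\sqrt d\,|\zeta|_\omega$.*

*Proof.* *Step 1: a critical point of the model.* The conjugate $p^*(r)=\sup_{v>0}(rv-p(v))$ is smooth and increasing for $r<2$, and tends to infinity as $r\to2$. So $-\log\det E+\sum_ip^*(|H_i|^2/2)$ attains its minimum on the bounded open set where all $E_{kk}>0$ and all $|H_i|<2$. This yields a critical point of $\Phi(x,\cdot,\cdot)$, at which
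$$p'(v_i)=|H_i|^2/2,\qquad \sum_iv_iH_iH_i^\top=I .$$
For the second identity, note that a symmetric matrix orthogonal to all lower triangular matrices is zero.

Put $\tau_i=v_i|H_i|^2$, so that $\tau_i\le1$ and $\sum_i\tau_i=d$. The first identity gives $v_i\le\eta+\tau_i/2\le2v_i$. In particular, $\eta/2\le v_i\le1$.

*Step 2: derivatives of the model.* Put $G_i=K_i-h_iH_i$ and $t_i=t/(1+th_i)$. Along $\omega+t\zeta$ we have
$$H_i(t)=H_i+t_iG_i,\qquad v_i(t)=v_i(1+t_iu_i).$$
At the critical point of Step 1, differentiation gives $D\Phi[\zeta]=-\sum_i(\tau_i+\eta)h_i$ and
$$D^2\Phi[\zeta,\zeta]=\sum_k\Delta_{kk}^2+\sum_i\Big[v_i|G_i|^2+2(u_i-h_i)v_iH_i^\top G_i+\eta h_i^2-\pi_iu_i^2\Big].$$
We have $\sum_i(\tau_i+\eta)\le2d$, $\ \tau_i+\eta\le4v_i$ and $\sum_iv_ih_i^2=|\xi|^2$. The Cauchy–Schwarz inequality thus proves (d) for $\Phi$. Also $D^2\Phi[\zeta,\iota_i]=v_iH_i^\top G_i-\pi_iu_i$, which proves (c) for $\Phi$.

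For (b), let $S=(\Delta+\Delta^\top)/2$ and $\sigma_i=H_i^\top SH_i/|H_i|^2$. We have $\sum_iv_i|K_i|^2=\|\Delta\|_F^2$ and $\sum_k\Delta_{kk}^2+\|\Delta\|_F^2=2\|S\|_F^2$. The mixed terms between $(\xi,\Delta)$ and $u$ cancel in $D^2\Phi[\zeta,\zeta^\flat]$, so
$$D^2\Phi[\zeta,\zeta^\flat]=2\|S\|_F^2+\sum_i\Big[2\tau_i(\sigma_i-h_i)^2-2\tau_i\sigma_i^2+(\tau_i+\eta)h_i^2+\pi_iu_i^2\Big].$$
Split $2\tau_i\sigma_i^2=\frac32\tau_i\sigma_i^2+\frac12\tau_i\sigma_i^2$ and apply, respectively,
$$\sum_i\tau_i\sigma_i^2\le\sum_iv_i|SH_i|^2=\|S\|_F^2,\qquad \sigma_i^2\le3(\sigma_i-h_i)^2+\tfrac32h_i^2 .$$
Since $\|S\|_F^2\ge\frac12\|\Delta\|_F^2$ and $\tau_i+\eta\ge v_i$, we obtain
$$D^2\Phi[\zeta,\zeta^\flat]\ge\tfrac12\|S\|_F^2+\tfrac14\sum_i(\tau_i+\eta)h_i^2+\sum_i\pi_iu_i^2\ge\tfrac14|\zeta|_\omega^2 .\tag{3.4}$$

*Step 3: passing to $B$.* Use the local coordinates at the point of Step 1. The Euclidean ball of radius $1/10$ is strictly feasible. On it, the derivatives of $\Phi$ of orders one to three are at most $N^{O(1)}$. Those of $B-\Phi$ are at most $N^{O(1)}\gamma^2$, by (3.2) and Cauchy's estimates. By (3.4) and $\pi_i\ge\eta$, the $(\Delta,u)$-block of $D^2\Phi$ at the center has an inverse of norm $O(N)$. None of these exponents depends on $c_0$.

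For large $c_0$, the Newton–Kantorovich theorem [8] gives a balanced point within distance $N^{O(1)}\gamma^2$. Passing to $B$, to this point and to its local coordinates changes the coefficients in (a)–(d) by at most $N^{O(1)}\gamma^2$. Since $v_i,\pi_i\ge1/(4N)$ at the model point, (a)–(d) follow for large $c_0$.

*Step 4: uniqueness.* For fixed $x$, the domain of $B$ is a product of convex sets in $E$ and $y$, and $B$ is strictly concave in $y$. Up to a term free of $E$, the logarithm of the quotient in (3.1) equals
$$\sum_{n\ge1}\frac1n\big(1-(1+\gamma^4v_i)^{-2n}\big)(\gamma H_{ik})^{2n}.$$
This is strictly convex in $H_{ik}$, because $v_i>0$. The $a_i$ span $\mathbb R^d$, so $B$ is strictly convex in $E$. It therefore has at most one critical point. Smooth dependence follows from (b) and the implicit function theorem. ∎

From now on, $t=1/(\kappa\mu)$, so that central points are the critical points of $tf+B$.

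**Proposition 3.2.** *For each $t>0$, problem (R) has exactly one central point $\omega(t)$. It depends smoothly on $t$, and $f(x(t))-\min_{\mathcal P}f\lesssim d/t$.*

*Proof.* Let $\psi(x)$ be the value of $B$ at the balanced point over $x$. Central points correspond to critical points of $tf+\psi$.

A displacement $\zeta$ tangent to the manifold of balanced points is $D^2B$-orthogonal to all displacements with $\xi=0$. Hence
$$D^2\psi[\dot x,\dot x]=D^2B[\zeta,\zeta]=D^2B[\zeta,\zeta^\flat]\ge|\zeta|_\omega^2/5 .$$
So $D^2\psi$ is positive definite. By Lemma 3.1(d), $(D\psi[\dot x])^2\le\nu D^2\psi[\dot x,\dot x]$ with $\nu\lesssim d$. By (3.1), Lemma 3.1(a) and the boundedness of $E$, the function $\psi+\eta\sum_i\log\ell_i$ is bounded below. Thus $\psi\to\infty$ at the boundary. Existence, uniqueness and smoothness follow.

The function $e^{-\psi/\nu}$ is concave and positive, so $D\psi(x)[x'-x]\le\nu$ for all $x'\in\mathcal P$. Convexity of $f$ now gives $t(f(x(t))-f(x'))\le\nu$. ∎

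### 3.3. Cancellation in the Newton system.

Fix a balanced point $\omega$. For displacements $\zeta$ and linear functionals $\varrho$, put
$$\|\zeta\|_\omega=L|\zeta|_\omega+\max_i|u_i|,\qquad \|\varrho\|_*=\max\Big\{L\sup_{|\zeta'|_\omega\le1}|\varrho(\zeta')|,\ \max_i\frac{|\varrho(\iota_i)|}{\pi_i}\Big\}.$$

**Lemma 3.3.** *Let $J=tD^2f+D^2B$. If $J[\zeta,\cdot]=\varrho$, then $\|\zeta\|_\omega\lesssim\|\varrho\|_*$ and $tD^2f[\zeta,\zeta]\lesssim\|\varrho\|_*^2$.*

*Proof.* Testing with $\zeta^\flat$ gives
$$tD^2f[\zeta,\zeta]+|\zeta|_\omega^2/5\le\|\varrho\|_*|\zeta|_\omega/L .$$
This bounds $L|\zeta|_\omega$ and $tD^2f[\zeta,\zeta]$. Testing with $\iota_i$, and using Lemma 3.1(c) and (3.3), gives $|u_i|\lesssim\|\varrho\|_*+L|\zeta|_\omega$. ∎

Let $\delta_j(\zeta)=\nabla z_j^\top\zeta/z_j(\omega)$ be the relative change of the $j$th slack. Then
$$D^2B[\zeta,\zeta']=\sum_jw_j\delta_j(\zeta)\delta_j(\zeta').$$
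The weights in this sum are large and nearly cancel. In (1.1), errors in the multipliers perturb each weight separately, which could destroy the cancellation. We control these errors by a norm on vectors $e=(e_j)$ that respects both the cancellation and componentwise multiplication.

Fix $i$ and omit it from $v$, $H$ and $r_\lambda$. The slacks with index $i$ are of two kinds.

*First kind.* These are $\ell_i(1+\alpha v+\beta^\top H)$, where the node $(\alpha,\beta)$ is one of
$$(0,0),\qquad(0,\pm\gamma\mathbf e_k),\qquad(\gamma^4,\pm\gamma\mathbf e_k),\qquad(-\gamma^4,0),$$
and $\mathbf e_k$ is the $k$th unit vector. We view $e$ as a function on these nodes and write $e_o=e(0,0)$.

An *atom* is a function $A(\alpha)M(\beta)$ of the following form. The factor $A$ is either $1$ or $\frac v2(10L\alpha)^m$ with $m\ge1$. The factor $M$ is a product of $n\ge0$ terms $10c^\top\beta$, each with its own vector $|c|\le1$. Let $|e|_i$ be the infimum of the sum of absolute coefficients over all representations of $e$ on the nodes as a linear combination of atoms.

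Atoms are bounded by $1$ on the nodes. Since $v\le2$, the product of two atoms is an atom times a scalar in $(0,1]$. Hence $|\cdot|_i$ is a submultiplicative norm that dominates the maximum norm.

*Second kind.* These are $\ell_i(v+\lambda)$ with $\lambda\in\Lambda$. Write the corresponding components as $e_\lambda=e_o+r_\lambda\tilde e_\lambda$, and put $\langle e\rangle_i=\max_\lambda|\tilde e_\lambda|$. Since $r_\lambda\le1$,
$$\langle ee'\rangle_i\le|e|_i\langle e'\rangle_i+\langle e\rangle_i|e'|_i+\langle e\rangle_i\langle e'\rangle_i .$$

Finally, with $e_{kk}$ the component belonging to $E_{kk}$, define
$$[\![e]\!]_\omega=\max\Big\{\max_i\big(L|e|_i+\langle e\rangle_i\big),\ L\max_k|e_{kk}|\Big\}.$$
By the above, $\max_j|e_j|\le[\![e]\!]_\omega$ and $[\![ee']\!]_\omega\le[\![e]\!]_\omega[\![e']\!]_\omega$. The all-ones vector has norm $L$.

**Lemma 3.4.** *We have $[\![\delta(\zeta)]\!]_\omega\lesssim\|\zeta\|_\omega$. Moreover, the functional*
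$$\mathcal T(e,\zeta):\ \zeta'\mapsto\sum_jw_je_j\delta_j(\zeta)\delta_j(\zeta')$$
*satisfies $\|\mathcal T(e,\zeta)\|_*\lesssim[\![e]\!]_\omega\|\zeta\|_\omega$.*

*Proof.* We omit the index $i$ where possible, and primes refer to $\zeta'$. Put $n_i=|h_i|+|K_i|+|u_i|/L$. On slacks of the first and second kind, respectively,
$$\delta=h+\frac{\alpha vu+\beta^\top(K-hH)}{1+\alpha v+\beta^\top H},\qquad \delta_\lambda=h+r_\lambda u .$$
Since $|\alpha v+\beta^\top H|_i\le\frac1{5L}+\frac3{10}\le\frac12$, a Neumann series gives $|\delta|_i\lesssim n_i$. Also $\langle\delta\rangle_i=|u_i|$ and $\delta_{kk}=\Delta_{kk}$. This proves the first claim.

For any vector $g$, the slacks with index $i$ contribute
$$\eta g_o+\Gamma(g)-\sum_\lambda m_\lambda(g_\lambda-g_o)\tag{3.5}$$
to $\sum_jw_jg_j$, where
$$\Gamma(g)=-W\sum_{k,\pm}\big[g(\gamma^4,\pm\gamma\mathbf e_k)-g(0,\pm\gamma\mathbf e_k)\big]-W'\big[g(-\gamma^4,0)-g_o\big].$$
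We evaluate $\Gamma$ on atoms.

- If $A=1$ or $n=1$, the value is zero.
- If $m\ge1$ and $n\ge2$, Cauchy–Schwarz gives $\sum_{k,\pm}|M(\pm\gamma\mathbf e_k)|\le2(10\gamma)^n$. The absolute value is therefore at most $250Lv$.
- If $m=1$ and $n=0$, the value is $5Lv\gamma^4(W'-2dW)=10Lv$.
- If $m\ge2$ and $n=0$, the absolute value is at most $50L^2v(d\gamma^2+2\gamma^4)\lesssim Lv$.

Thus $|\Gamma(g)|\lesssim Lv|g|_i$.

Now let $[\![e]\!]_\omega=1$ and $g=e\,\delta(\zeta)\delta(\zeta')$. Then $|e_o|\le|e|_i\le1/L$ and $|\tilde e_\lambda|\le1$. The first two terms of (3.5) are $O(v_in_in_i')$. For the third, expand
$$g_\lambda-g_o=r_\lambda\big[\tilde e_\lambda hh'+e_o(uh'+hu')\big]+r_\lambda^2\big[\tilde e_\lambda(uh'+hu')+(e_o+r_\lambda\tilde e_\lambda)uu'\big].$$
By (3.3) and the definition of $\pi_i$, the whole of (3.5) is bounded in absolute value by a constant times
$$v_in_in_i'+\pi_i(|h_i|+|u_i|)(|h_i'|+|u_i'|).\tag{3.6}$$

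Lemma 3.1(a) and (3.3) imply $\sum_i\big[v_in_i^2+\pi_i(h_i^2+u_i^2)\big]\lesssim|\zeta|_\omega^2$. The slacks $E_{kk}$ contribute at most $\|\Delta\|_F\|\Delta'\|_F$. Hence
$$|\mathcal T(e,\zeta)(\zeta')|\lesssim|\zeta|_\omega|\zeta'|_\omega .$$
For $\zeta'=\iota_i$, only index $i$ contributes, and $n_i'=1/L$. Since $v_i\le7L\pi_i$, the expression (3.6) is then $O(\pi_i\|\zeta\|_\omega)$. These are the two bounds required by $\|\cdot\|_*$. ∎

**Lemma 3.5.** *Let $\omega$ and $\omega+\zeta$ be balanced, with $\|\zeta\|_\omega\le1/10$. Then the norms $\|\cdot\|$ and $[\![\cdot]\!]$ at the two points agree up to absolute factors.*

*Proof.* We have $|h_i|\le0.3$ and $|u_i|\le0.1$, and $v_i$ is multiplied by $1+u_i/(1+h_i)$. So $v_i$, $r_{i\lambda}$, $\pi_i$ and the atoms change by bounded factors. A displacement with coordinates $(\xi',\Delta',u')$ at $\omega$ has coordinates
$$(I+\Delta)^{-1}\xi',\qquad(I+\Delta)^{-1}\Delta',\qquad\frac{u_i'-h_i'u_i/(1+h_i)}{1+h_i+u_i}$$
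at $\omega+\zeta$. Since $|h_i'|\le3|\xi'|$ and $\sum_i\pi_i(h_i')^2\le10|\xi'|^2$, this change of coordinates and its inverse are bounded. ∎

### 3.4. Convergence analysis.

The iteration (1.1) keeps the multipliers of repeated slacks equal, so we index multipliers by the entries of the table. Let $s_j(t)=\mu/z_j(\omega(t))$ be the central multipliers. Write a primal-dual point as
$$\omega=\omega(t)+\zeta,\qquad s_j=s_j(t)(1+e_j),$$
and define its distance from the central point by
$$\mathcal D_t(\omega,s)=\|\zeta\|_{\omega(t)}+[\![e]\!]_{\omega(t)} .$$
By Lemma 3.4, all slacks and multipliers are positive when $\mathcal D_t$ is below a small absolute constant.

**Lemma 3.6.** *If $\mathcal D=\mathcal D_t(\omega,s)$ is below a small absolute constant, then (1.1) with target $\mu=1/(\kappa t)$ has a unique solution. It satisfies*
$$\mathcal D_t(\omega^+,s^+)\lesssim\mathcal D^2,\qquad f(x^+)-\min_{\mathcal P}f\lesssim d/t .$$

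*Proof.* All norms are taken at $\omega(t)$. Describe the new point by $(\zeta^+,e^+)$, and put $\delta=\delta(\zeta)$ and $\delta^+=\delta(\zeta^+)$. The second equation of (1.1) becomes
$$e^+=\frac{e\delta-(1+e)\delta^+}{1+\delta}.\tag{3.7}$$
Subtracting the central path equation from the first equation of (1.1) gives
$$tD^2f[\zeta^+,\zeta']=\sum_jw_je_j^+\delta_j(\zeta')\qquad\text{for all }\zeta'.$$
Eliminating $e^+$, we obtain
$$J[\zeta^+,\cdot]=\mathcal T\Big(\frac e{1+\delta},\zeta\Big)-\mathcal T\Big(\frac{e-\delta}{1+\delta},\zeta^+\Big).\tag{3.8}$$
By submultiplicativity and a Neumann series, both quotients have norm $O(\mathcal D)$. Lemmas 3.3 and 3.4 yield
$$\|\zeta^+\|\lesssim\mathcal D^2+\mathcal D\|\zeta^+\| .$$
For small $\mathcal D$, the same estimate shows that the homogeneous system has only the zero solution. So (3.8) is uniquely solvable, and $\|\zeta^+\|\lesssim\mathcal D^2$. Then (3.7) gives $[\![e^+]\!]\lesssim\mathcal D^2$.

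Finally, Lemmas 3.1(d) and 3.3 give
$$t\big(f(x^+)-f(x(t))\big)=-DB[\zeta^+]+\tfrac t2D^2f[\zeta^+,\zeta^+]\lesssim\sqrt d .$$
Proposition 3.2 completes the proof. ∎

**Theorem 3.7.** *Problem (R) is a minmax reformulation of (Q) with $N^{O(1)}$ inequalities, none of which depends on $f$. Its central path has exactly one point for each $\mu>0$.*

*There is an absolute constant $c>0$ with the following property. Start at the central point for any $\mu_0>0$, and take one full Newton step (1.1) for each of the targets*
$$\mu_k=\frac{\mu_0}{(1+\theta)^k},\qquad\theta=\frac{c}{\sqrt d\,\lceil\log_2(N/d)\rceil},\qquad k=1,2,\dots$$
*Then all steps are well defined, all slacks and multipliers stay positive, and $f(x^k)-\min_{\mathcal P}f\lesssim d\kappa\mu_k$. In particular, an $\varepsilon$-optimal point is reached after*
$$O\Big(\sqrt d\,\log\frac{2N}d\,\log\Big(2+\frac{d\kappa\mu_0}\varepsilon\Big)\Big)$$
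*steps.*

*Proof.* The first paragraph was shown in Section 3.1 and Proposition 3.2.

Differentiating $tDf+DB=0$ along the path gives $J[t\omega'(t),\cdot]=DB$. At a balanced point $DB[\iota_i]=0$, so $\|DB\|_*\lesssim L\sqrt d$ by Lemma 3.1(d). Lemma 3.3 now gives
$$\|t\omega'(t)\|_{\omega(t)}\lesssim L\sqrt d .$$
Let $t_k=1/(\kappa\mu_k)$ and $\zeta^*=\omega(t_{k+1})-\omega(t_k)$. By Lemma 3.5, the speed bound also holds in the norm at $\omega(t_k)$, as long as the path stays within distance $1/10$ of that point. For small $c$, integration therefore gives $\|\zeta^*\|_{\omega(t_k)}\lesssim\theta L\sqrt d=c$.

When the reference parameter changes from $t_k$ to $t_{k+1}$, the displacement $\zeta$ of an iterate becomes $\zeta-\zeta^*$, and $1+e$ becomes $(1+e)(1+\theta)(1+\delta(\zeta^*))$. Suppose that $\mathcal D_{t_k}(\omega^k,s^k)\le c$, which holds for $k=0$. By Lemmas 3.4 and 3.5 and $L\theta\le c$,
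$$\mathcal D_{t_{k+1}}(\omega^k,s^k)\lesssim c .$$
Lemma 3.6 then gives $\mathcal D_{t_{k+1}}(\omega^{k+1},s^{k+1})\lesssim c^2$. If $c$ is small enough, this distance is at most $c$, which closes the induction. Positivity follows from the distance bound, and the objective bound from Lemma 3.6. ∎

## 4. Conclusions.

The opposite signs in the minmax barrier allow inner constraints to cancel the excess influence of outer ones. On every polytope this brings the barrier parameter arbitrarily close to $d$, whereas no positive weighting can avoid linear growth in the number of facets. A reformulation of polynomial size is enough for the single loop iteration to follow the central path at the rate $\sqrt d\log(2N/d)$.

Theorem 3.7 counts iterations in exact arithmetic from a centered start. Each step solves a system in $d+d(d+1)/2+N$ unknowns, and the multiplicities are large, so we claim no improvement in running time over [4].

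Two questions remain open. We do not know whether the parameter of Theorem 2.4 can be reached with polynomially many inequalities. Also, Proposition 2.1 covers only direct reformulations, so it does not rule out a decoupled reformulation with additional outer variables that matches Theorem 3.7.
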